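\documentclass[superscriptaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The dual of a capacity-achieving code need not be an optimal source coder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Parity Source Coder is the dual of a parity-check code. We ask whether the
dual of a binary linear code that achieves the capacity of the binary
symmetric channel must reach the Shannon bound for the compression of
unbiased bits. The corresponding statement for erasures is true. We prove
that this one is false at every code rate $r<r_*\simeq0.592$. As $r\to0$ the
worst distortion of such a dual is of order $r$, while the Shannon bound is
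of order $r/\log(1/r)$. As $r\to1$ duality is restored to leading order: the
dual of every linear code that corrects random errors of small density $p$
has distortion at most $\frac12-(1-o(1))\sqrt{(p/2)\log(1/p)}$, and the
constant is optimal. Whether duality holds exactly at a fixed rate
$r\ge r_*$ is left open.
\end{abstract}

\maketitle

\section{Introduction}

The Parity Source Coder (PSC) describes $M$ source bits by $N<M$ variables,
and reconstructs each source bit as the parity of $K$ of them. Ciliberti and
M\'ezard~\cite{cm} used the cavity method to show that, on a random graph,
its distortion approaches the Shannon bound as $K$ grows. The scheme was
motivated by duality. Its $M\times N$ incidence matrix, once transposed, is
the parity-check matrix of a channel code $C$, and the possible
reconstructions form the dual code $C^\perp$. For erasures, Martinian and
Yedidia~\cite{my} proved that the dual of a capacity-achieving code is an
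optimal quantizer. The same principle has since guided the design of
compressors for the Hamming distortion. The proofs of optimality, however,
treat one ensemble at a time~\cite{wmm,mw,ku}. We examine here the principle
itself, for arbitrary binary linear codes and with optimal encoding.

The distortion of a linear code $A\subset\F_2^M$ is
\[
 d(A)=\frac1M\,\E\min_{c\in A}|x+c|\ ,
\]
where $x$ is uniform in $\F_2^M$ and $|\cdot|$ is the Hamming weight.
Logarithms are natural, $h(p)=-p\log p-(1-p)\log(1-p)$, and $H_2=h/\log2$. To
a rate $r\in(0,1)$ we attach two numbers $p,D\in(0,1/2)$ by
\begin{equation}
 H_2(p)=1-r\ ,\qquad H_2(D)=r\ .
 \label{eq:conj}
\end{equation}
The binary symmetric channel BSC$(p)$ has capacity $r$, and $D$ is the
smallest distortion allowed by the Shannon bound at the dual rate $1-r$. A
sequence of linear codes $C_M$, of lengths $M\to\infty$, \emph{achieves
capacity at rate $r$} if its rate tends to $r$ and its maximum-likelihood
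block error probability on BSC$(p')$ tends to zero for every $p'<p$. The
duality principle asserts that $d(C_M^\perp)\to D$ for every such sequence.

Our first result refutes it. Let $r_*\simeq0.592$ be the rate at which
\begin{equation}
 2\sqrt{D(1-D)}=(1-2p)^2\ .
 \label{eq:rstar}
\end{equation}
We shall see that this equation has exactly one solution in $(0,1)$.

\begin{theorem}\label{th:fail}
For every $r\in(0,r_*)$ there is a sequence of linear codes $C_M$ that
achieves capacity at rate $r$ and satisfies $\liminf d(C_M^\perp)>D$.
Moreover, the codes $C_M$ themselves reach the Shannon bound as source
coders, and their duals do not achieve capacity.
\end{theorem}

Since $r_*>1/2$, the equivalence ``$C$ is an optimal channel code if and only
if $C^\perp$ is an optimal source coder'' fails at every rate. For
$1-r_*<r<r_*$ it fails in both directions.

At low rate the failure is severe. The Shannon bound is then
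$D\sim r/\log_2(1/r)$, while simply discarding $rM$ source bits gives
distortion $r/2$.

\begin{theorem}\label{th:low}
For every sufficiently small $r>0$, some sequence that achieves capacity at
rate $r$ has $\liminf d(C_M^\perp)\ge r/11$. For every $r\in(0,1)$, every
such sequence has $\limsup d(C_M^\perp)\le(1-\sqrt{1-r})/2$.
\end{theorem}

The upper bound is a direct combination of known inequalities. It is
$r/4+O(r^2)$, so the worst case is of order $r$.

At high rate the picture is the opposite one. Let $\Lambda_p(C)$ be the
conditional entropy of a uniform codeword of $C$, given the output of
BSC$(p)$. By Fano's inequality it is $o(M)$ for codes that can be decoded on
this channel.

\begin{theorem}\label{th:high}
For every $\eps\in(0,1)$ there is $p_0>0$ with the following property. If
$0<p\le p_0$ and $D$ is given by (\ref{eq:conj}), then every linear code $C$,
of any rate and any length $M$, satisfies
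\begin{equation}
 \frac12-d(C^\perp)\ \ge\ (1-\eps)\Big(\frac12-D\Big)
 -\sqrt{\frac{\Lambda_p(C)}{2M}}\ .
 \label{eq:high}
\end{equation}
\end{theorem}

Here $\frac12-D\sim\sqrt{(p/2)\log(1/p)}$ as $p\to0$. For a code that
achieves capacity, the Shannon bound shows that $1-\eps$ cannot be replaced
by a number larger than one.

Two methods were available to pass from the decoding of $C$ to the distortion
of $C^\perp$. The first is Fourier analysis. It goes back to
Tiet\"av\"ainen's bound on the covering radius~\cite{tiet}, and it underlies
Regev's reduction and decoded quantum interferometry~\cite{regev,dqi} (see
also~\cite{ag}). It gives $\frac12-d\ge\sqrt{p(1-p)}$, which is of smaller
order than (\ref{eq:high}). The second goes through the erasure channel and
Samorodnitsky's entropy inequality~\cite{sam1,sam2,pb}. It gives
$\frac12-d\ge\frac12\sqrt{H_2(p)}$, which misses the optimal constant by a
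factor $\sqrt{2\log2}$. Unlike the quantum algorithm of~\cite{dqi},
Theorem~\ref{th:high} says nothing about the cost of encoding.

It is known from Renes~\cite{renes} that the exact dual of the BSC is a
quantum channel with pure outputs. Our question amounts to comparing this
channel with the BSC of the same capacity, although we use no quantum
formalism. The relation $H_2(p)+H_2(D)=1$ was also conjectured for the
multicritical points of dual pairs of spin glasses~\cite{tsn}, and deviations
from it were found numerically on hierarchical lattices~\cite{hb}. To our
knowledge, none of these works decides the question for capacity-achieving
codes.

\section{Entropy relations}

We write $\tau=1-2p$, $\theta=1-2D$ and
\[
 k(x)=\log2-h\Big(\frac{1-x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\ ,
 \qquad \frac{x^2}2\le k(x)\le x^2\log2\ .
\]
Then (\ref{eq:conj}) reads $k(\theta)=h(p)$ and $k(\tau)=h(D)=r\log2$.

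Let $A\subset\F_2^M$ be linear and let $X$ be uniform on $A$. Let $e_p$ be an
independent vector of i.i.d.\ Bernoulli$(p)$ bits. Besides
$\Lambda_p(A)=H(X|X+e_p)$, we use
\begin{align*}
 I_p(A)&=I(X;X+e_p)=\log|A|-\Lambda_p(A)\ ,\\
 S_p(A)&=M\log2-H(X+e_p)=M\big(\log2-h(p)\big)-I_p(A)\ ,\\
 J_p(A)&=H(e_p \bmod A^\perp)=Mh(p)-\Lambda_p(A^\perp)\ .
\end{align*}
Thus $S_p(A)=\log(2^M/|A|)-H(e_p\bmod A)$ is the relative entropy of a noisy
codeword with respect to the uniform law. When $p$ and $D$ are related by
(\ref{eq:conj}), we define
\begin{equation}
 \Delta(A)=J_p(A)-I_D(A)=S_D(A)-\Lambda_p(A^\perp)\ .
 \label{eq:Delta}
\end{equation}
All these quantities are additive under direct sums of codes.

For $p'<p$, the vectors $e_p$ and $e_{p'}$ can be coupled so that their sum
has entropy $Mh(p-p')$. Therefore
\begin{equation}
 |\Lambda_p(C)-\Lambda_{p'}(C)|\le2Mh(p-p')\ .
 \label{eq:cont}
\end{equation}
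With Fano's inequality, this gives $\Lambda_p(C_M)=o(M)$ for every sequence
that achieves capacity at rate $r$.

We shall use Marton's inequality~\cite{marton}: if $Q$ is a product law on
$\F_2^M$, any law $P$ can be coupled with $Q$ at expected Hamming distance at
most $\sqrt{M\,\mathrm{KL}(P\|Q)/2}$.

\begin{lemma}\label{le:transport}
(a) For every linear code $A$ and every $D\in(0,1/2)$,
$d(A)\le D+\sqrt{S_D(A)/(2M)}$.

(b) If the rate of $A_M$ tends to $1-H_2(D)$ and $d(A_M)\to D$, then
$S_D(A_M)=o(M)$.
\end{lemma}

\begin{proof}
For (a), couple $X+e_D$ with a uniform word by Marton's inequality. The
expected distance from $X+e_D$ to $A$ is at most $DM$.

For (b), choose a word of minimum weight in each coset of $A_M$, and let $v$
be uniform among these words. Then $\E|v|=Md(A_M)$ and
$H(v)=H(v\bmod A_M)=\log(2^M/|A_M|)=Mh(D)+o(M)$. The relative entropy of $v$
with respect to $e_D$ is
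\[
 -H(v)+Mh(D)+M\big(d(A_M)-D\big)\log\frac{1-D}D=o(M)\ .
\]
So there is a coupling with $\E|v+e_D|=o(M)$, and hence $H(v+e_D)=o(M)$. It
follows that $H(e_D\bmod A_M)\ge H(v\bmod A_M)-o(M)$, which is the claim.
\end{proof}

The next lemma shows that any short code can be built into a
capacity-achieving one. The proof is the standard random hashing argument,
applied in two stages. We write $B^q$ for the direct sum of $q$ copies of
$B$.

\begin{lemma}\label{le:build}
Fix $r\in(0,1)$ and a linear code $B\subset\F_2^n$. For $M=qn$ and
$q\to\infty$, there are linear codes $A_M'\subset B^q$ and
$A_M\supset A_M'$ such that $C_M=A_M^\perp$ achieves capacity at rate $r$,
and
\begin{equation}
 \log|A_M'|=qJ_p(B)+o(M)\ ,\qquad S_D(A_M)\ge q\Delta(B)-o(M)\ .
 \label{eq:build}
\end{equation}
\end{lemma}

\begin{proof}
Put $J=J_p(B)$ and $J'=nh(p)-J$, and let
\[
 N_1=\Big\lceil\frac{qJ+q^{2/3}}{\log2}\Big\rceil\ ,\qquad
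 N_2=\Big\lceil\frac{qJ'+q^{2/3}}{\log2}\Big\rceil\ .
\]
Let $A_M'$ be spanned by $N_1$ independent uniform vectors of $B^q$. To get
$A_M$, add $N_2$ independent uniform vectors of $\F_2^M$. These $N_1+N_2$
vectors are the parity checks of $C_M$.

For a noise vector $e$, let $\sigma(e)=e\bmod(B^\perp)^q$. Call $e$ typical
if, under the law of $e_p$,
\[
 -\log\PP(\sigma(e))\le qJ+\tfrac12q^{2/3}\ ,\qquad
 -\log\PP(e\,|\,\sigma(e))\le qJ'+\tfrac12q^{2/3}\ .
\]
Both left-hand sides are sums of $q$ i.i.d.\ terms, with means $J$ and $J'$.
So $e_p$ is typical with probability tending to one.

The decoder looks for a typical vector with the observed syndrome. The first
$N_1$ checks depend only on $\sigma$, and a given wrong value of $\sigma$
passes them with probability $2^{-N_1}$. Typical vectors take at most
$\exp(qJ+q^{2/3}/2)$ values of $\sigma$. At most $\exp(qJ'+q^{2/3}/2)$
typical vectors have the correct value of $\sigma$, and each wrong one passes
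the other checks with probability $2^{-N_2}$. By the union bound, the average
error probability tends to zero. We fix a choice of the checks that does at
least as well as the average. For $p'<p$ the receiver can add noise, so the
error probability on BSC$(p')$ also tends to zero.

Decodability gives $\log|A_M|\ge J_p(A_M)=Mh(p)-o(M)$. On the other hand
$(N_1+N_2)\log2=Mh(p)+o(M)$. Hence the rate of $C_M$ tends to $r$, and
$\dim A_M'=N_1-o(M)$.

Finally, $I_D(A)=H(X+e_D)-Mh(D)$ increases with $A$, and it increases by at
most $\log2$ when one generator is added. Thus
\[
 I_D(A_M)\le qI_D(B)+N_2\log2=Mh(p)-q\Delta(B)+o(M)\ ,
\]
which is the second claim of (\ref{eq:build}).
\end{proof}

The duality principle is therefore equivalent to an inequality for finite
codes.

\begin{proposition}\label{pr:criterion}
Fix $r\in(0,1)$. Every sequence that achieves capacity at rate $r$ satisfies
$d(C_M^\perp)\to D$ if and only if $\Delta(B)\le0$ for every finite linear
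code $B$. If $\Delta(B)>0$, the codes of Lemma~\ref{le:build} satisfy
$\liminf d(C_M^\perp)>D$.
\end{proposition}

\begin{proof}
If $\Delta\le0$ for all codes, then
$S_D(C_M^\perp)\le\Lambda_p(C_M)=o(M)$. Lemma~\ref{le:transport}(a) and the
Shannon bound give $d(C_M^\perp)\to D$. If $\Delta(B)>0$, then
$\liminf S_D(A_M)/M>0$ by (\ref{eq:build}). By Lemma~\ref{le:transport}(b),
no subsequence of $d(A_M)$ tends to $D$.
\end{proof}

\section{The Shannon bound}

\subsection{Proof of Theorem \ref{th:fail}}

Let $B$ be the repetition code of even length $n$. The class of $e_p$ modulo
$B^\perp$ is the parity of $e_p$, so
\[
 J_p(B)=\log2-k(\tau^n)\ge(1-\tau^{2n})\log2\ .
\]
On BSC$(D)$ the transmitted bit is completely undetermined when exactly half
of the copies are flipped. Hence
\[
 \log2-I_D(B)\ge\binom n{n/2}\big(D(1-D)\big)^{n/2}\log2
 \ge\frac{\big(2\sqrt{D(1-D)}\big)^n}{n+1}\log2\ .
\]
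It follows that $\Delta(B)>0$ for large even $n$ whenever
\begin{equation}
 2\sqrt{D(1-D)}>\tau^2\ .
 \label{eq:cond}
\end{equation}

We now find the rates at which (\ref{eq:cond}) holds. The parameter
$b=\tau^2$ increases from $0$ to $1$ with $r$. Condition (\ref{eq:cond}) says
that $\theta<\sqrt{1-b^2}$. Since $k(\theta)+k(\tau)=\log2$, it is equivalent
to $f(b)>0$, where
\[
 f(b)=k(\sqrt b)+k\big(\sqrt{1-b^2}\big)-\log2\ .
\]
We have $f(0)=f(1)=0$ and
\[
 f'(b)=\frac{\operatorname{artanh}\sqrt b}{2\sqrt b}
 -\frac{b\operatorname{artanh}\sqrt{1-b^2}}{\sqrt{1-b^2}}
 =\sum_{j\ge0}\frac{b^j}{2(2j+1)}-\int_0^\infty\frac{b\,dx}{1+b\cosh x}\ .
\]
The series is convex in $b$ and the integral is concave, so $f'$ is convex.
Also $f'(0^+)=1/2$, $f'(1^-)=+\infty$ and $\int_0^1f'=0$. Thus $f'$ is
positive, then negative, then positive. Consequently $f$ has a single zero
$b_*$ in $(0,1)$, and $f>0$ exactly on $(0,b_*)$. Numerically
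$b_*\simeq0.700$, which gives $r_*=k(\sqrt{b_*})/\log2\simeq0.592$.

For $r<r_*$, Proposition~\ref{pr:criterion} now gives the first assertion.
For the same codes,
\[
 S_p(C_M)=Mk(\tau)-\log|C_M|+\Lambda_p(C_M)=o(M)\ .
\]
By Lemma~\ref{le:transport}(a) their distortion tends to $p$, which is the
Shannon bound at rate $r$. Their duals have
$\Lambda_D(A_M)=S_D(A_M)+o(M)$, which is of order $M$. By (\ref{eq:cont})
this remains true at noise levels slightly below $D$, so the duals do not
achieve capacity. \qed

\medskip
The counterexample can be made sparse. A direct sum of many copies of one
code $C_M$ has parity checks of bounded degree, and its dual is a PSC whose
nodes have bounded degree. The rate, the bit error probability and the dual
distortion are those of $C_M$. As the degree bound grows, the channel codes
approach capacity while the source coders stay away from the Shannon bound.

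\subsection{Proof of Theorem \ref{th:low}}

Apply Lemma~\ref{le:build} to the code $B$ of all even-weight words of length
$n=\lceil\tau^{-2}\rceil$. Its dual is the repetition code. Send a uniform
spin $s=\pm1$ through $n$ copies of BSC$(p)$, and let $U$ be the sum of the
outputs. By $k(x)\ge x^2/2$ and the Cauchy--Schwarz inequality,
\[
 I_p(B^\perp)\ge\frac12\,\E\big(\E[s|U]^2\big)\ge\frac{(\E\,sU)^2}{2\,\E U^2}
 =\frac{n\tau^2}{2(1+(n-1)\tau^2)}\ge\frac14\ .
\]
By (\ref{eq:build}),
\[
 \log\frac{|B^q|}{|A_M'|}=qS_p(B^\perp)+o(M)\le Mk(\tau)-\frac q4+o(M)\ .
\]

Let $v$ be uniform among minimum-weight representatives of the cosets of
$A_M$, and put $d=d(A_M)$. The class of $v$ modulo $B^q$ is the list of the
parities of its $q$ blocks. The expected number of odd blocks is at most
$\E|v|=qnd$. Therefore
\begin{align*}
 Mk(\tau)+o(M)=H(v\bmod A_M)&\le H(v\bmod A_M')\\
 &\le q\,h\big(\min(nd,\tfrac12)\big)+Mk(\tau)-\frac q4+o(M)\ .
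\end{align*}
Since $h(0.068)<1/4$, we get $\liminf d\ge0.068/n$. As $r\to0$ we have
$1/n\sim\tau^2\sim2r\log2$, and $0.068\times2\log2>1/11$. This proves the
lower bound.

For the upper bound, let $T$ contain each coordinate independently with
probability $t=H_2(p)=1-r$. Let $C_T$ be the subcode of $C$ supported in $T$.
We use two known facts.

First, the erasure channel with erasure probability $H_2(p)$ is more capable
than BSC$(p)$, and this order is preserved by products~\cite{km,nair}. In
other words, it leaves no more conditional entropy for any law of the input
word. Hence $\E\log|C_T|\le\Lambda_p(C)$.

Second, Samorodnitsky's inequality~\cite{sam1}, applied to the uniform law on
$C^\perp$, states that $S_{D'}(C^\perp)\le\E\log|C_T|$ when $(1-2D')^2=t$.

So $S_{D'}(C_M^\perp)=o(M)$ for $D'=(1-\sqrt{1-r})/2$, and
Lemma~\ref{le:transport}(a) concludes. \qed

\section{Corrections at high rate}

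We now show that the violation of duality becomes negligible as $p\to0$.
Throughout this section $c=h(p)=k(\theta)$. Both $J_p$ and $I_D$ lie between
$0$ and $cM$, and
\begin{equation}
 c\sim\theta^2/2\ ,\qquad p/c\to0\qquad(p\to0)\ .
 \label{eq:scales}
\end{equation}

\begin{proposition}\label{pr:main}
For every $\delta\in(0,1/2]$ there is $p_0>0$ such that, for $0<p\le p_0$,
every linear code $A$ of every length $M$ satisfies
$J_p(A)\le I_D(A)+19\,\delta cM$.
\end{proposition}

Theorem~\ref{th:high} follows by taking $A=C^\perp$ and $19\delta=\eps^2/2$.
Indeed, (\ref{eq:Delta}) and Lemma~\ref{le:transport}(a) give
\[
 d(A)\le D+\frac{\eps\sqrt c}2+\sqrt{\frac{\Lambda_p(C)}{2M}}\ ,
\]
and $\sqrt c\le\theta=2(\frac12-D)$.

The idea of the proof is as follows. Give an observer some side information
about a codeword $X\in A$. The entropy $J_p(A)$ is then bounded by the amount
of side information, plus $c$ for each coordinate that remains essentially
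unbiased. A coordinate with an appreciable bias costs only $O(p)$, which is
negligible by (\ref{eq:scales}). We do not use the output of BSC$(D)$ itself
as side information, but a few samples from its posterior law. This keeps the
appreciable biases and saves $c$ on each of the other coordinates, so the two
contributions cancel.

By additivity we may replace $A$ by a direct sum of many copies of itself.
We can thus assume that $M$ is as large as we like, once $p$ and the other
constants are fixed. From now on codewords are written as spin vectors in
$\{\pm1\}^M$.

\subsection{Concentrated states}

A law $\mu$ on $\{\pm1\}^M$ with mean $m$ is called
\emph{$(\gamma,\lambda)$-concentrated} if
\[
 \mu\big(\langle w,x-m\rangle>\gamma M\big)\le e^{-\lambda}
 \qquad\text{for all }w\in[-1,1]^M\ .
\]
The following is an elementary version, for linear functions, of Austin's
decomposition into concentrated measures~\cite{austin}.

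\begin{lemma}\label{le:decomp}
Let $X\in\{\pm1\}^M$ be random and let $\gamma,\lambda>0$. There is a
function $Z$ of $X$ such that every conditional law $\mu_Z$ of $X$ is
$(\gamma,\lambda)$-concentrated, and
\[
 H(Z)\le\frac{\lambda+1}{\gamma^2}+1+\log(M+1)\ ,\qquad
 \E\log\sum_x\mu_Z(x)^2\le-H(X)+H(Z)+\log2\ .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $X$. First partition its support according to
$j(x)=\lfloor-\log_2\nu(x)\rfloor$. This nonnegative integer has mean at most
$M$, so its entropy is at most $1+\log(M+1)$.

Suppose that a cell of mass $\pi$ is not concentrated. Split off from it a
set $\{\langle w,x-m\rangle>\gamma M\}$ of relative mass
$\beta>e^{-\lambda}$. The entropy of the partition grows by
$\pi h(\beta)\le\pi\beta(\lambda+1)$. The mean of the new set is at Euclidean
distance at least $\gamma\sqrt M$ from $m$. So $M^{-1}\E\|\E[X|Z]\|_2^2$
grows by at least $\pi\beta\gamma^2$, and this quantity never exceeds one.
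The process stops because the support is finite, and the bound on $H(Z)$
follows.

Since $j$ is constant on each cell,
$\sum_x\mu_Z(x)^2\le\max_x\mu_Z(x)\le2\nu(X)/\PP(Z)$, where $\PP(Z)$ is the
mass of the cell of $X$. Take logarithms and average.
\end{proof}

\subsection{Counting syndromes}

In a concentrated state, many syndromes of small weight are large Fourier
coefficients, and Parseval's identity limits their number. This use of the
large spectrum is in the spirit of Chang's lemma and of Shkredov's energy
bound~\cite{chang,shkredov}.

\begin{lemma}\label{le:fourier}
Fix $\delta\in(0,1/2]$ and $\eta\in(0,1)$, and put $\gamma=\delta^2\eta^2/4$
and $\lambda=pM/\eta^2$. Let $p$ be small enough in terms of $\delta,\eta$,
and let $M$ be large enough in terms of $\delta,\eta,p$. Then every
$(\gamma,\lambda)$-concentrated law $\mu$ on $A$, with mean $m$, satisfies
\[
 J_p(A)\le\log\Big(|A|\sum_x\mu(x)^2\Big)+c\,\#\{a:|m_a|<\eta\}+4\delta cM\ .
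\]
\end{lemma}

\begin{proof}
We may assume $p\le\gamma$. Let $\Gamma=\{a:|m_a|\ge\eta\}$. Let $e$ be a
random subset of $\Gamma$ that contains each element independently with
probability $p$, and let $s$ be its class modulo $A^\perp$. Then
$J_p(A)\le H(s)+c(M-|\Gamma|)$, so it remains to bound $H(s)$.

The coefficient $\hat\mu(s)=\E_\mu\prod_{a\in e}x_a$ depends only on $s$.
Summing over all classes gives $\sum_s\hat\mu(s)^2=|A|\sum_x\mu(x)^2$. Put
\[
 g(e)=\hat\mu(s)\Big/\prod_{a\in e}m_a\ .
\]
Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ and Jensen's inequality, we find
\[
 \E g=\E_\mu\prod_{a\in\Gamma}\Big[1+p\Big(\frac{x_a}{m_a}-1\Big)\Big]
 \ge e^{-Mp^2/\eta^2}\ .
\]
With two independent samples $x,x'$ from $\mu$,
\[
 \E g^2=\E\prod_{a\in\Gamma}\Big[1+p\Big(\frac{x_ax_a'}{m_a^2}-1\Big)\Big]
 \le\E\exp\Big(p\sum_{a\in\Gamma}\frac{x_ax_a'-m_a^2}{m_a^2}\Big)\ ,
\]
because all the factors are positive. The last sum never exceeds $M/\eta^2$.
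It equals $\eta^{-2}(\langle w,x-m\rangle+\langle w',x'-m\rangle)$, where
$w_a=\eta^2x_a'/m_a^2$ and $w_a'=\eta^2/m_a$ on $\Gamma$, and both vanish
elsewhere. By concentration it is at most $2\gamma M/\eta^2$, except with
probability $2e^{-\lambda}$. Hence $\E g^2\le3\exp(2\gamma pM/\eta^2)$, and
the Paley--Zygmund inequality gives
\[
 \PP\big(g\ge\tfrac12\E g\big)\ge\tfrac1{12}e^{-\delta^2pM}\ .
\]
Also $\PP(|e|>2pM)\le e^{-pM/3}$, and $\delta^2\le1/4$. Let $\mathcal S$ be
the set of classes with $|\hat\mu|\ge\frac12e^{-Mp^2/\eta^2}\eta^{2pM}$. For
large $M$ we obtain
\begin{align}
 \PP(s\in\mathcal S)&\ge\tfrac1{24}e^{-\delta^2pM}\ ,\label{eq:hit}\\
 \log|\mathcal S|&\le\log\Big(|A|\sum_x\mu(x)^2\Big)+\log4
 +\frac{2Mp^2}{\eta^2}+4pM\log\frac1\eta\ .\label{eq:size}
\end{align}

To pass from (\ref{eq:hit}) to an entropy bound, let $F(e)$ be minus the
logarithm of the probability of the class of $e$. Then $\E F=H(s)$. Changing
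one coordinate of $e$ changes $F$ by at most $\ell=\log((1-p)/p)$. Expose the
coordinates one at a time. The martingale increments are bounded by $\ell$
and have conditional variance at most $p\ell^2$. Since $e^u\le1+u+u^2$ for
$|u|\le1$, we get $\E e^{-t(F-\E F)}\le e^{t^2\ell^2pM}$ for
$0\le t\ell\le1$. Taking $t=\sqrt2\delta/\ell$ and using $p\ell\le c$ yields
\[
 \PP\big(F\le H(s)-3\delta cM\big)\le e^{-2\delta^2pM}\ .
\]
By the definition of $F$, we also have
\[
 \PP\big(s\in\mathcal S,\ F>\log|\mathcal S|+2\delta^2pM\big)
 \le e^{-2\delta^2pM}\ .
\]
For large $M$ these two bounds contradict (\ref{eq:hit}), unless
\[
 H(s)\le\log|\mathcal S|+2\delta^2pM+3\delta cM\ .
\]
Insert (\ref{eq:size}). By (\ref{eq:scales}), the terms proportional to $pM$
and the constant add up to at most $\delta cM$.
\end{proof}

\subsection{The side information}

We first fix the constants, which depend only on $\delta$. Choose
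$\kappa\ge2$ such that a standard Gaussian $G$ satisfies
$\E[G^2\mathbf 1_{|G|\le\kappa}]\ge1-\delta$. For an integer $L$, let $U$ be
the sum of $L$ independent spins of mean $x$, and put
\[
 \phi(U)=U\,\mathbf 1_{|U|\le\kappa\sqrt L}\ ,\qquad
 \rho_L(x)=\frac1L\,\E\Big[\phi(U)\big(U-(L-1)x\big)-\frac12\phi(U)^2\Big]\ .
\]
This is a polynomial in $x$. For all large $L$,
\begin{equation}
 \rho_L(x)\ge
 \begin{cases}
 \frac12-\delta&\text{if }|x|\le1/L\ ,\\
 -\delta&\text{if }|x|\ge L^{-1/8}\ ,\\
 -2\kappa^2&\text{for all }x\in[-1,1]\ .
 \end{cases}
 \label{eq:rho}
\end{equation}
The first line follows from the central limit theorem. The second follows
from Hoeffding's inequality, which makes $\PP(|U|\le\kappa\sqrt L)$ smaller
than any power of $1/L$. The third follows from $|\phi|\le\kappa\sqrt L$ and
$\E|U-Lx|\le\sqrt L$.

Choose a list of $\lceil\kappa^2/\delta\rceil$ values of $L$ such that
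(\ref{eq:rho}) holds, $L^{1/8}\ge4/\delta$, and the intervals
$(1/L,2L^{-1/8}]$ are disjoint. Choose an integer $Q$ with
$Q\ge16L^{1/4}/\delta$ for every $L$ in the list.

Let $X$ be uniform on $A$, and let $Y$ be the corresponding output of
BSC$(D)$. As in the pinning method~\cite{montanari}, we also reveal a few
coordinates. Let $a_1,a_2,\ldots$ be independent uniform indices, and put
\[
 O_j=\big(Y,(a_i,X_{a_i})_{i\le j}\big)\ ,\qquad
 \psi_j=\frac1M\sum_aH(X_a|O_j)\ ,\qquad T=\lfloor\delta cM/Q\rfloor\ .
\]
The sequence $\psi_j$ is nonincreasing and lies in $[0,1]$. So some
$j\in\{0,T,\ldots,(Q-1)T\}$ satisfies $\psi_j-\psi_{j+T}\le1/Q$. We fix this
$j$ and write $O=O_j$ and $m=\E[X|O]$. Then
\begin{equation}
 I(X;O)\le I_D(A)+\delta cM\le2cM\ .
 \label{eq:IO}
\end{equation}

Since the intervals are disjoint, some $L$ in the list satisfies
\begin{equation}
 \frac1M\sum_a\PP\big(1/L<|m_a|\le2\eta\big)\le\frac\delta{\kappa^2}\ ,
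 \qquad\eta=L^{-1/8}\ .
 \label{eq:gap}
\end{equation}
We fix this $L$ and put
\[
 u=\frac1M\sum_a\PP(|m_a|\le1/L)\ ,\qquad l=\lceil\sqrt L\rceil\ .
\]
Given $O$, let $X^1,\ldots,X^L$ be independent samples from the posterior law
of $X$, independent of $X$ and of the later indices $a_i$. The side
information is
\[
 W=(X^1,\ldots,X^l)\ .
\]
The use of many replicas to separate a state from the disorder is inspired by
Subag~\cite{subag}.

\begin{lemma}\label{le:credit}
If $p$ is small enough in terms of $\delta$, then
$I(X;W)\le I_D(A)+(12\delta-u)\,cM$.
\end{lemma}

\begin{proof}
We first show that the samples carry much information about $Y$. Let
$U_a=\sum_{i\le L}X_a^i$ and $b_a=\E[Y_a|U_a]$. Since
$H(Y)\ge Mh(D)=M\log2-cM$, subadditivity of conditional entropy gives
\[
 I(O;X^1,\ldots,X^L)\ge I(Y;X^1,\ldots,X^L)\ge\sum_a\E\,k(b_a)-cM\ .
\]
For every real $z$ we have $k(b)\ge b^2/2\ge bz-z^2/2$. Taking
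$z=\theta\phi(U_a)$ gives
\begin{equation}
 \E\,k(b_a)\ge\theta\,\E[Y_a\phi(U_a)]-\frac{\theta^2}2\,\E\,\phi(U_a)^2\ .
 \label{eq:test}
\end{equation}

To evaluate this, condition on all of $O$ except $Y_a$, and let $x$ be the
resulting cavity mean of $X_a$. Then $Y_a=y$ with probability
$(1+\theta xy)/2$, and in that case
\[
 m_a=\frac{x+\theta y}{1+\theta xy}=x+\theta y(1-x^2)+O(\theta^2)\ .
\]
Given $O$, the spins $X_a^i$ are independent with mean $m_a$. Let $\Phi(x)$
be the expectation of $\phi(U)$ for spins of mean $x$. It is a polynomial,
and differentiating the product law gives
$(1-x^2)\Phi'(x)=\E[\phi(U)(U-Lx)]$. The conditional expectation of
$Y_a\phi(U_a)$ is
\[
 \theta\big(x\Phi(x)+(1-x^2)\Phi'(x)\big)+O(\theta^2)\ .
\]
Here and below, the implied constants depend only on $L$ and $\kappa$, hence
only on $\delta$. Since $m_a=x+O(\theta)$, the right-hand side of
(\ref{eq:test}) equals $\theta^2L\,\E\rho_L(m_a)+O(\theta^3)$.

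By (\ref{eq:rho}) and (\ref{eq:gap}), the average of $\E\rho_L(m_a)$ over $a$
is at least $u/2-4\delta$. With (\ref{eq:scales}) and $1/L\le\delta$, we
conclude that for small $p$
\begin{equation}
 \frac1L\,I(O;X^1,\ldots,X^L)\ge(u-10\delta)\,cM\ .
 \label{eq:many}
\end{equation}

Now put $i_t=H(X|X^1,\ldots,X^t)-H(X|O)$. This sequence is nonnegative and
nonincreasing, with $i_0=I(X;O)$ and $i_l=I(X;O)-I(X;W)$. The vectors
$X,X^1,\ldots,X^L$ are conditionally i.i.d.\ given $O$, so the chain rule
gives
\[
 I(O;X^1,\ldots,X^L)=\sum_{t=0}^{L-1}i_t\le l\,i_0+L\,i_l\ .
\]
From (\ref{eq:IO}), (\ref{eq:many}) and $2l/L\le\delta$ we get
$i_l\ge(u-11\delta)cM$. Subtracting this from (\ref{eq:IO}) proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{pr:main}}

Take $\gamma=\delta^2\eta^2/4$ and $\lambda=pM/\eta^2$. For each value of
$W$, apply Lemma~\ref{le:decomp} to the conditional law of $X$. This defines
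a function $Z$ of $(X,W)$ with
\begin{equation}
 H(Z|W)\le\frac{2pM}{\eta^2\gamma^2}
 \label{eq:HZ}
\end{equation}
for large $M$. By (\ref{eq:scales}), the right-hand side is an arbitrarily
small multiple of $cM$ when $p$ is small.

Let $m'=\E[X|W,Z]$. Apply Lemma~\ref{le:fourier} to each conditional law of
$X$ given $(W,Z)$, and average. With the second bound of
Lemma~\ref{le:decomp}, we obtain
\begin{equation}
 J_p(A)\le I(X;W)+H(Z|W)+\log2+c\sum_a\PP(|m_a'|<\eta)+4\delta cM\ .
 \label{eq:almost}
\end{equation}
It remains to show that $m'$ is close to $m$. For a random vector $V$ we
write $\|V\|^2=M^{-1}\sum_a\E V_a^2$.

Put $m''=\E[X|O,W,Z]$, and let $\psi_i'=M^{-1}\sum_aH(X_a|O_i,W,Z)$ for
$i\ge j$. Given $O$, the variable $W$ is independent of $X$ and of the later
indices. The chain rule for the information that the next $T$ revealed
coordinates carry about $Z$ therefore gives
\[
 H(Z|W)\ge\sum_{i=j}^{j+T-1}(\psi_i-\psi_i')
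 \ge T\Big(\psi_j-\frac1Q-\psi_j'\Big)\ .
\]
By Pinsker's inequality,
\[
 \|m''-m\|^2\le2(\psi_j-\psi_j')\le\frac2Q+\frac{2H(Z|W)}T
 \le\frac{\delta\eta^2}4\ .
\]
The last step uses the choice of $Q$, together with (\ref{eq:HZ}) for small
$p$.

The sample mean $\bar m=l^{-1}\sum_{i\le l}X^i$ is a function of $W$, and
$\|\bar m-m\|\le l^{-1/2}\le\eta^2$. Since $m'=\E[m''|W,Z]$, we have
$\|m'-\bar m\|\le\|m''-\bar m\|$. Using $\eta\le\delta/4$, we find
\[
 \|m'-m\|\le\|m''-m\|+2\|\bar m-m\|\le\sqrt\delta\,\eta\ .
\]
Chebyshev's inequality and (\ref{eq:gap}) now give
\[
 \frac1M\sum_a\PP(|m_a'|<\eta)
 \le\frac1M\sum_a\PP(|m_a|\le2\eta)+\delta\le u+2\delta\ .
\]
Insert this bound and Lemma~\ref{le:credit} into (\ref{eq:almost}), and use
$H(Z|W)+\log2\le\delta cM$. The terms in $u$ cancel, leaving
\[
 J_p(A)\le I_D(A)+(12+1+2+4)\,\delta cM\ .
\]
Every smallness condition on $p$ involved only $\delta$ and the finite list
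of values of $L$. This proves Proposition~\ref{pr:main}, and with it
Theorem~\ref{th:high}. \qed

\section{Conclusions}

For the Hamming distortion, the duality that motivated the Parity Source
Coder is not a general law. Below the rate $r_*\simeq0.592$, an optimal
channel code can have a suboptimal dual. At low rate the distortion of this
dual can exceed the Shannon bound by a factor of order $\log(1/r)$, and this
is the largest possible order. When the channel noise tends to zero, on the
other hand, decodability alone forces the dual to reach the corresponding
Shannon distortion to leading order in $\frac12-D$.

We have not decided whether duality holds exactly at a given rate
$r\in[r_*,1)$. By Proposition~\ref{pr:criterion}, this is the question
whether $J_p(B)\le I_D(B)$ for every finite linear code $B$.
Proposition~\ref{pr:main} shows that any violation, per coordinate, is a
vanishing fraction of $h(p)$ as $r\to1$.

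\end{document}
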